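# Fixed $T$ Inference in Linear Panel Data Models with Interactive Fixed Effects and Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many degrees of freedom remain in a short panel when neither the cross-sectional nor the serial dependence of the errors is known. The setting is the transformed model of Higgins (2021), whose estimator is asymptotically normal with $T$ fixed, but whose variance depends on an unknown $n\times n$ matrix. The central result is that, for a Gaussian error matrix, a least squares $t$-statistic may be referred to Student's distribution with $1/(gh)-1$ degrees of freedom. Here $h$ is a leverage computed from the regressors and $g$ is an index of the error covariance. The bound is attained. The index equals one under Kronecker covariance, under one-way dependence in either direction, and for every stationary panel, so that no clusters, distances or bandwidths are needed. In a static model with $R$ strong factors this leaves $T-R-1$ degrees of freedom. Intervals are also obtained for dynamic models and for factors of any strength, and a second inequality gives finite sample validity with an unrestricted low rank term. In a benchmark design, no valid interval improves on the worst-case length under independent errors by more than the ratio of the Student to the normal quantile.

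## 1 Introduction

This paper concerns inference on $\theta=(\alpha,\beta^\top)^\top$ in the model
$$y_t=\alpha y_{t-1}+X_t\beta+\Lambda^*f_t^*+\varepsilon_t,\qquad t=1,\dots,T,\tag{1.1}$$
where $y_t$ is $n\times1$, $X_t$ holds $K$ strictly exogenous covariates, and the factors and loadings are unobserved. Higgins (2021) projects (1.1) onto the column space of the covariates and then applies the estimator of Bai (2009). The result is asymptotically normal with $T$ fixed, even when the errors have covariance $\Sigma_T\otimes\Sigma_n$ with both matrices unknown.

An obstacle remains if that theorem is to be used for inference. The limiting variance involves the projection of $\Sigma_n$ onto the covariates, for which no estimator is supplied. With $T$ fixed, the transformed error is a single draw of a matrix of fixed size, and its covariance is unknown in both dimensions. It is natural to ask whether the transformed model can studentise itself nonetheless.

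Existing approaches to cross-sectional dependence add information. Some take clusters or distances as known (Conley, 1999; Ibragimov and Müller, 2010; Bester et al., 2011), or assume an invariance such as exchangeability of neighbouring periods (Spector et al., 2025). Others let $T$ diverge (Driscoll and Kraay, 1998; Bai et al., 2019; Hidalgo and Schafgans, 2021). The intervals of Zhu (2019) and Armstrong et al. (2022), which allow weak factors, are designed for large panels and rely on independent errors or an estimable standard error. The closest antecedent is Bakirov and Székely (2006), on which Ibragimov and Müller build. They show that the one-sample $t$-test remains valid, at two-sided levels up to $0.083$, for independent normal observations with unequal variances.

The present paper replaces independent observations by the entries of an arbitrary Gaussian matrix, the case of Bakirov and Székely being that of a diagonal matrix. The transformed model then supplies its own standard error, which is essentially the minimised value of its objective function. The reason is that a regressor of high rank cannot be imitated by errors that are, in a precise sense, built from pieces of low rank. Stationarity alone is enough to give the errors this property.

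**Outline**: Section 2 sets out the approach. Section 3 gives two finite sample results, and Section 4 treats the case of $T$ fixed and $n\to\infty$. Section 5 gives a lower bound and discusses limitations. Section 6 concludes. Proofs are in the appendices.

**Notation**: $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\sigma_j(\cdot)$ is the $j$-th largest singular value, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. $P_A$ projects onto the columns of $A$, and $M_A=I-P_A$. For matrices $Z_1,\dots,Z_p$, write $\delta\cdot Z=\sum_l\delta_lZ_l$. The level is $\gamma$, and $c_\nu$ is the $1-\gamma/2$ quantile of Student's distribution with $\nu>0$ degrees of freedom, with $\nu$ not necessarily an integer. Gaussian matrices have mean zero. The covariates are conditioned upon throughout.

## 2 Inference Approach

### 2.1 Transformation

Let $Y$, $X_k$ and $\varepsilon$ be the $n\times T$ matrices of outcomes, of the $k$-th covariate and of errors. Let $W$ be the $T\times T$ matrix with ones directly above the diagonal and zeros elsewhere, and put $G=(I-\alpha^0W)^{-1}W$. Absorb the initial condition into the factor term $\Lambda F^\top$, which has at most $R$ factors. Premultiplying by $Q^\top$, for a nonrandom $n\times q$ matrix $Q$, gives
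$$\tilde Y=\theta^0\cdot\tilde Z+\tilde\Gamma+\tilde\varepsilon,\tag{2.1}$$
where a tilde denotes premultiplication, $\tilde Z_1=\tilde YW$, $\tilde Z_{k+1}=\tilde X_k$ and $\tilde\Gamma=\tilde\Lambda F^\top$. In the static model $\tilde Z_1$ is dropped. The estimator $\hat\theta$ minimises
$$\mathcal Q(\theta)=\frac1{nT}\min_{\operatorname{rank}\Gamma\le R}\|\tilde Y-\theta\cdot\tilde Z-\Gamma\|_F^2 .$$

With $\mathscr X=(X_1,\dots,X_K)$ of full column rank, Higgins takes $Q=Q_{\mathscr X}=\mathscr X(\mathscr X^\top\mathscr X)^{-1/2}$. In the static model it is also useful to take $Q=Q_k$, the $k$-th block of $T$ columns of $\sqrt n\,\mathscr X(\mathscr X^\top\mathscr X)^{-1}$. Then $\tilde X_k=\sqrt nI_T$, the other covariates vanish and are dropped, and $\tilde Y/\sqrt n$ is a block of the reduced form of Chamberlain (1982).

### 2.2 Dependence

For a mean zero random matrix $\varepsilon$ with finite variances, define its *index* $g(\varepsilon)$ as the smallest $g\ge1$ such that
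$$\mathbb E\big[(\operatorname{tr}A^\top\varepsilon B)^2\big]\le g\,\mathbb E\|A^\top\varepsilon B\|_F^2\tag{2.2}$$
for all nonrandom $A$ and $B$ with the same number of columns. The index depends only on the covariance of $\varepsilon$.

**Proposition 1 (Index).**

(i) *For nonrandom $L$ and $B$, $g(L\varepsilon B)\le g(\varepsilon)$. The index of a sum of uncorrelated matrices is at most the largest of their indices. An upper bound on the index is preserved under limits of covariances. If $\operatorname{rank}\varepsilon\le d$ almost surely, with $d\ge1$, then $g(\varepsilon)\le d$.*

(ii) *$g(\varepsilon)=1$ if the covariance is $\Sigma_T\otimes\Sigma_n$, or the units are uncorrelated, or the periods are uncorrelated, or the vector process $\varepsilon_t$ is covariance stationary.*

(iii) *$g(\varepsilon)\le d$ if the units form uncorrelated clusters of size at most $d$, or if $\varepsilon_t$ and $\varepsilon_\tau$ are uncorrelated whenever $|t-\tau|\ge d$.*

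None of these conditions limits the strength of the remaining dependence, and the clusters in (iii) need not be known. By (i), the index also equals one for partial sums of stationary errors, for stationary errors rescaled over time, and for uncorrelated sums of all the types in (ii). Moreover, neither the transformation nor the removal of given factors can raise it. Below, $g$ is an upper bound on the index chosen by the researcher, and $g=1$ is the leading case.

**Remark 1.** These ideas have counterparts in quantum information. Taking $B=I$ and $g=1$ in (2.2) gives the reduction criterion of Horodecki and Horodecki (1999). The rank bound in (i) corresponds to the Schmidt number of Terhal and Horodecki (2000). The stationary case is related to the separability of positive block Toeplitz matrices (Gurvits and Barnum, 2002).

### 2.3 Statistic

Consider the least squares regression of a matrix on linearly independent matrices $Z_1,\dots,Z_p$ of the same size. Write $\check\theta$ for the coefficients, $\mathrm{RSS}$ for the residual sum of squares, $H$ for the Gram matrix with entries $\langle Z_l,Z_{l'}\rangle$, and $\mathcal P$ for the orthogonal projector onto the span of the regressors. With $U_1,\dots,U_p$ an orthonormal basis of that span, the *leverage* is
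$$h=\Big\|\sum_{l}U_lU_l^\top\Big\|_2 .$$
It does not depend on the basis. With one regressor, $1/h=\|Z\|_F^2/\|Z\|_2^2$.

For an integer $r\ge0$, which counts factors left in the error, let
$$\nu=\frac{1/h-r}{g}-1,\qquad C=\frac{rh+c_\nu^2/\nu}{1-rh}.$$
The interval for a linear combination $w^\top\theta^0$ is
$$\mathcal I=w^\top\check\theta\pm\big(C\cdot\mathrm{RSS}\cdot w^\top H^{-1}w\big)^{1/2},\tag{2.3}$$
and is the whole line if $\nu\le0$. When $r=0$ this is the textbook interval, with the residual degrees of freedom replaced by $1/(gh)-1$ in both the standard error and the critical value.

## 3 Finite Sample Results

### 3.1 Student's Distribution

**Theorem 1 (Student Bound).** *Regress $\theta^0\cdot Z+\Gamma+E$ on nonrandom $Z_1,\dots,Z_p$. Suppose that $E$ is Gaussian with $g(E)\le g$, and that the rows of $\Gamma$ lie in a nonrandom subspace of dimension $r$. Otherwise $\Gamma$ may depend on $E$ in any way. Then, for $\gamma\le0.05$,*
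$$\Pr(w^\top\theta^0\in\mathcal I)\ge1-\gamma .$$

The bound is attained. Take $Z=I_m$ and $r=0$, and let $z_0,z_1,\dots$ be independent standard normals. If $m/g$ is an integer greater than one and $E=\operatorname{diag}(z_1I_g,\dots,z_{m/g}I_g)$, the statistic has exactly Student's distribution with $m/g-1$ degrees of freedom. For $g=1$ the same is true of the stationary errors $E_{it}=z_{(i-t)\bmod m}$.

### 3.2 Unrestricted Factor Term

Theorem 1 does not cover factors that are fitted to the data. The next result does so, by holding for all low rank adjustments at once.

**Theorem 2 (Uniform Bound).** *Let $E$ be Gaussian with $g(E)\le g$, let $Z_1,\dots,Z_p$ be nonrandom, and let $\gamma\in(0,1)$. Put $\kappa=60\max\{r,\,6g\log(3/\gamma)\}$. With probability at least $1-\gamma$,*
$$\|\mathcal P(E-\Delta)\|_F^2\le\kappa h\,\|E-\Delta\|_F^2\quad\text{for every }\Delta\text{ of rank at most }r.\tag{3.1}$$

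The order of $\kappa$ cannot be improved. With $Z=I_m$ and $m$ large, multiples of a projector of rank $r$ force $\kappa\ge r$. The block diagonal example above forces $\kappa\ge gc_\infty^2$, which has order $g\log(1/\gamma)$ as $\gamma\to0$.

Taking $\Delta$ to be the fitted factor term less the true one, and using $h=1/T$ and $H=nT$, gives the following.

**Corollary 1 (Static Model).** *Let $Q=Q_k$, let $\varepsilon$ be Gaussian with $g(\varepsilon)\le g$, and let $\hat\beta_k$ minimise $\mathcal Q$ over $\mathbb R$. If $\kappa=120\max\{R,\,3g\log(3/\gamma)\}<T$, then with probability at least $1-\gamma$,*
$$(\hat\beta_k-\beta_k^0)^2\le\frac{\kappa}{T-\kappa}\,\mathcal Q(\hat\beta_k).$$

The factor term may have any strength and may depend on the errors. Since $nT\mathcal Q(\hat\beta_k)\le\|\tilde\varepsilon\|_F^2$, the length of the interval is bounded independently of it. The constants make this result useful only for long panels, and the next section recovers Student's critical values for short ones.

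## 4 Fixed $T$

Now let $n\to\infty$, with $T$, $K$, $q$ and $R\ge1$ fixed. The errors need not be Gaussian.

**Assumption FT (Fixed $T$).**

(i) $\mathcal Q$ is minimised over a compact set containing $\theta^0$, and $\tilde X_k/\sqrt n\to\bar X_k$. With $\bar Z_1=\sum_k\beta_k^0\bar X_kG$ and $\bar Z_{k+1}=\bar X_k$, $\operatorname{rank}(\delta\cdot\bar Z)>2R$ for all $\delta\ne0$.

(ii) $\tilde\varepsilon\xrightarrow{d}E$, where $E$ is Gaussian with nonsingular covariance and $g(E)\le g$.

(iii) $F$ is nonrandom, and $\tilde\Gamma=\Gamma_n+O_p(1)$ for nonrandom $\Gamma_n$ with $\Gamma_nM_F=0$ and $\|\Gamma_n\|_2=O(\sqrt n)$.

Part (i) is the multicollinearity condition CS(ii) of Higgins, taken at $R^0=R$. Part (ii) is a central limit theorem for finitely many weighted sums, and the bound on the index is inherited from $\varepsilon$ when the covariances converge. Under Higgins's Assumption ER\*, it holds with $g=1$ by Lindeberg's theorem, provided that $Q_{\mathscr X}^\top\Sigma_nQ_{\mathscr X}$ converges and the rows of $Q_{\mathscr X}$ are uniformly small. Part (iii) allows an endogenous initial condition. It places no lower bound on the strength of the factors, and $F$ may vary with $n$.

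Choose $\lambda_n\to\infty$ with $\lambda_n/\sqrt n\to0$, and proceed as follows.

1. Let $\hat R$ be the number of the $R$ largest singular values of $\dot Y=\tilde Y-\hat\theta\cdot\tilde Z$ that exceed $\lambda_n$. Let $\hat U$ and $\hat V$ hold the corresponding left and right singular vectors.
2. Regress $M_{\hat U}\tilde YM_{\hat V}$ on the matrices $M_{\hat U}\tilde Z_lM_{\hat V}$.
3. Report (2.3), with $r=R-\hat R$.

**Theorem 3 (Fixed $T$).** *Under Assumption FT, for $\gamma\le0.05$,*
$$\liminf_{n\to\infty}\Pr(w^\top\theta^0\in\mathcal I)\ge1-\gamma .$$
*If $\nu$ is positive and bounded away from zero with probability approaching one, the length of $\mathcal I$ is $O_p(\lambda_n/\sqrt n)$. It is $O_p(1/\sqrt n)$ if, in addition, each singular value of $\Gamma_n$ is either bounded or of larger order than $\lambda_n$.*

Coverage holds along every sequence of factor strengths, including those at the threshold $\lambda_n$.

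When $\hat R=R$ and $\hat\theta$ is interior, the first order conditions give $\check\theta=\hat\theta$. With $\hat D=H/(nT)$, the interval is then
$$w^\top\hat\theta\pm c_\nu\big(\mathcal Q(\hat\theta)\,w^\top\hat D^{-1}w/\nu\big)^{1/2},$$
which requires nothing beyond the output of the estimator.

In the static model with $Q=Q_k$, one has $1/h\ge\operatorname{tr}(M_{\hat U}M_{\hat V})\ge T-2\hat R$, so that $\nu\ge(T-2R)/g-1$. With $g=1$, therefore, $T\ge2R+2$ guarantees a finite interval for any factor term. This is one period more than FT(i) requires.

When all the factors are strong, reweighting gives more degrees of freedom. Let $\hat U$ and $\hat V$ hold the leading $R$ singular vectors, and let $\hat B$ be an orthonormal basis for the complement of $\hat V$, which has dimension $m=T-R$. Regress each column of $\tilde Y\hat B$ on the columns of $(\tilde X_1\hat B,\dots,\tilde X_K\hat B,\hat U)$. Let $\hat\Pi$ be the $m\times m$ block of coefficients on $\tilde X_k\hat B$, and let $\check\beta_k=\operatorname{tr}\hat\Pi/m$.

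**Corollary 2 (Strong Factors).** *In the static model with $Q=Q_{\mathscr X}$, let Assumption FT hold and $\sigma_R(\Gamma_n)\to\infty$. Suppose that the column space and the null space of $\Gamma_n$ converge, with limits having orthonormal bases $U$ and $B$, and that $(\bar X_1B,\dots,\bar X_KB,U)$ has full column rank. If $\nu=m/g-1>0$ and $\gamma\le0.05$, then*
$$\check\beta_k\pm c_\nu\,\|\hat\Pi-\check\beta_kI\|_F/\sqrt{m\nu}$$
*has asymptotic coverage at least $1-\gamma$. For $g=1$, $\nu=T-R-1$.*

**Remark 2.** If the factors are known, $\hat U$ is omitted, $\hat B$ spans the complement of $F$, and Theorem 1 applies directly. For example, with individual effects and stationary Gaussian errors, the interval with $T-2$ degrees of freedom is valid in finite samples, whatever the autocovariances across units and dates.

## 5 Further Matter

### 5.1 The Price of Unknown Dependence

Suppose that $g=1$ and that the errors happen to be independent and homoskedastic. The sum of squares in Corollary 2 then has $m^2-1$ degrees of freedom but is divided by $m-1$. The interval is thus about $\sqrt{m+1}$ times longer than one which assumes independence. This loss cannot be avoided, even with known factors.

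**Theorem 4 (Lower Bound).** *Consider the static model with $K=1$, $X^\top X=nI_T$ and $F$ known and of rank $R$. Let $m=T-R$ and let $g$ be an integer. Let $\mathcal J$ be any interval with coverage at least $1-\gamma$ for all $\beta$, all $\Lambda$ and all Gaussian errors with $g(\varepsilon)\le g$. If $g<m$ and $\nu=m/g-1$, then under independent $\mathcal N(0,\sigma^2)$ errors,*
$$\sup_{\beta,\Lambda}\mathbb E|\mathcal J|\ge2c_\infty\,\sigma\Big(\frac{m^2-1}{nm\nu}\Big)^{1/2}.\tag{5.1}$$
*If $g\ge m$, the supremum is infinite. For $g<m$, the expected length of the interval in Remark 2 is at most the right-hand side of (5.1) with $c_\nu$ in place of $c_\infty$.*

At the 5% level, with $g=1$ and $m=10$, the ratio $c_\nu/c_\infty$ is $1.15$.

The errors used in the proof satisfy Higgins's weak dependence condition ER whenever the covariate is bounded, with a constant that depends on their scale. That condition alone therefore supports no interval with finite worst-case expected length. Some further restriction, such as a bound on the index, is necessary.

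### 5.2 Limitations

The bound $g$ must be supplied by the researcher. Theorem 4 concerns the whole class $g(\varepsilon)\le g$, and shorter intervals may exist for narrower classes. In very short dynamic panels the leverage may be so large that $\nu\le0$, which is visible from the data. Theorem 1 is proved for two-sided levels up to $0.05$, a smaller range than Bakirov and Székely obtain in the diagonal case.

## 6 Conclusion

This paper has shown that the transformed model permits inference with $T$ fixed, without estimating the covariance of the errors in either dimension. For the results above, all that matters about that covariance is one number, which equals one for any stationary panel. All that matters about the regressors is their leverage. Together they determine the degrees of freedom of a Student bound that is attained.

## Appendix A. Preliminaries

**Proof of Proposition 1.** The first three claims in (i) follow directly from (2.2). The last follows from $(\operatorname{tr}N)^2\le\operatorname{rank}(N)\|N\|_F^2$.

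In the first three cases of (ii), $\varepsilon$ has the covariance of a sum of uncorrelated matrices of rank one. For the stationary case, let $J$ reverse the order of the periods. Since $\mathbb E[(a^\top\varepsilon_t)(c^\top\varepsilon_\tau)]$ depends only on $t-\tau$,
$$\mathbb E[(a^\top\varepsilon b)(c^\top\varepsilon d)]=\mathbb E[(a^\top\varepsilon Jd)(c^\top\varepsilon Jb)]$$
for all vectors $a,b,c,d$. In particular $\mathbb E(a^\top\varepsilon Jd)^2=\mathbb E(a^\top\varepsilon d)^2$. Hence $N=A^\top\varepsilon B$ satisfies $\mathbb E[N_{ll}N_{kk}]\le\frac12\mathbb E[N_{lk}^2+N_{kl}^2]$. Summing over $l$ and $k$ gives (2.2) with $g=1$.

For (iii), each cluster contributes a matrix of rank at most $d$. In the second case, by taking limits, the covariance may be assumed nonsingular. It is block banded, and so its Cholesky factor has the same bandwidth. Thus $\varepsilon$ has the covariance of a sum of uncorrelated matrices with at most $d$ nonzero columns each. ∎

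Two facts are used repeatedly. Let $\Omega$ be the covariance of $\operatorname{vec}E$ and let $D=\mathbb E[EE^\top]$. Taking $B=I$ in (2.2) gives
$$\Omega\preceq I\otimes gD.\tag{A.1}$$
Next, the Cauchy–Schwarz inequality gives $\|\delta\cdot U\|_2^2\le h\|\delta\|_2^2$. By duality of the spectral and nuclear norms, every matrix $N$ therefore satisfies
$$\|\mathcal PN\|_F^2\le h\operatorname{rank}(N)\|N\|_F^2.\tag{A.2}$$

## Appendix B. Proof of Theorem 1

Identify matrices with their vectorisations. For $u>0$, write $\ell(\Omega)=\log(I+u\Omega)$. This function is operator monotone, and $\ell(M\Omega M)\succeq M\ell(\Omega)M$ for any orthogonal projector $M$ (Bhatia, 1997, Chapter V). The first step of the next lemma is a version of the majorisation theorems of Nielsen and Kempe (2001) and Hiroshima (2003).

**Lemma B.1.** *Suppose that the leverage is at most $h$, that $g(E)\le g$ and that $gh<1$. Let $\phi$ be a unit vector in the span of the regressors, $M=I-\mathcal P+\phi\phi^\top$ and $\Omega_1=M\Omega M$. Then $\phi^\top\ell(\Omega_1)\phi\le gh\operatorname{tr}\ell(\Omega_1)$ for all $u>0$.*

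**Proof.** By continuity, assume $\Omega\succ0$. Let $\Psi=I\otimes gD$ and $A=\Psi^{-1/2}\Omega\Psi^{-1/2}$, so that $A\preceq I$ by (A.1). The matrix $A^{1/2}\Psi A^{1/2}$ has the same eigenvalues as $\Omega$. Let $v_l$ be its orthonormal eigenvectors, and put $x_l=A^{1/2}v_l$. Since $\|x_l\|_2\le1$, concavity gives $\log(1+ux_l^\top\Psi x_l)\ge x_l^\top\ell(\Psi)x_l$. Summing over $l$,
$$\operatorname{tr}\ell(\Omega)\ge\operatorname{tr}\big(A\ell(\Psi)\big)=\operatorname{tr}\big(D(gD)^{-1}\ell(gD)\big)=g^{-1}\operatorname{tr}\ell(gD).$$
By (A.1) and operator monotonicity,
$$\operatorname{tr}\big(\mathcal P\ell(\Omega)\big)\le\sum_l\operatorname{tr}\big(U_l^\top\ell(gD)U_l\big)\le h\operatorname{tr}\ell(gD)\le gh\operatorname{tr}\ell(\Omega).$$
Now $M(I-\mathcal P)=I-\mathcal P$, and $\det(I+u\Omega_1)\le\det(I+u\Omega)$. Hence
$$\operatorname{tr}\big((I-\mathcal P)\ell(\Omega_1)\big)\ge\operatorname{tr}\big((I-\mathcal P)\ell(\Omega)\big)\ge(1-gh)\operatorname{tr}\ell(\Omega)\ge(1-gh)\operatorname{tr}\ell(\Omega_1).$$
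The left-hand side equals $\operatorname{tr}\ell(\Omega_1)-\phi^\top\ell(\Omega_1)\phi$. ∎

For real $k>1$, let $B_k\sim\mathrm{Beta}(\frac12,\frac{k-1}2)$ and $S_k(\kappa)=\Pr(kB_k>\kappa)$.

**Lemma B.2.** *Let $e\sim\mathcal N(0,\Omega)$, let $\phi$ be a unit vector, and let $1<\kappa<k$. Suppose that $k\,\phi^\top\ell(\Omega)\phi\le\operatorname{tr}\ell(\Omega)$ for all $u>0$. Then*
$$\Pr\big(k(\phi^\top e)^2>\kappa\|e\|_2^2\big)\le\sup_{\kappa<j\le k}S_j(\kappa).$$

**Proof.** The matrix $A=\Omega^{1/2}(\frac k\kappa\phi\phi^\top-I)\Omega^{1/2}$ has at most one positive eigenvalue. If it has none, the probability is zero. Otherwise rescale $\Omega$ so that this eigenvalue is one, and denote the others by $-\mu_i\le0$.

For standard normal $z$ and $y\ge0$, the formula of Craig (1991) states that
$$\Pr(z^2>y)=\int_0^\infty e^{-(1+t)y/2}\,\pi(dt),\qquad\pi(dt)=\frac{dt}{\pi\sqrt t\,(1+t)}.$$
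The probability in question is therefore $\int\Phi(t)^{-1/2}\pi(dt)$, where $\Phi(t)=\prod_i(1+s\mu_i)$ and $s=1+t$.

Let $(\omega_l,v_l)$ be the eigenpairs of $\Omega$ with $\omega_l>0$. Put
$$x_l=\frac{\omega_l}{1+\omega_l},\qquad\rho_l=\frac k\kappa(\phi^\top v_l)^2x_l .$$
The determinant of a rank one update gives
$$-t\,\Phi(t)=\det(I-sA)=\det(I+s\Omega)\Big(1-\sum_l\frac{s\rho_l}{1+tx_l}\Big).$$
Setting $t=0$ shows that $\sum_l\rho_l=1$. It follows that
$$\Phi(t)=\det(I+s\Omega)\sum_l\rho_l\frac{1-x_l}{1+tx_l}.$$
Since $1+s\omega_l=(1+tx_l)/(1-x_l)$, the hypothesis with $u=s$ reads
$$\log\det(I+s\Omega)\ge\kappa\sum_l\rho_l\,\frac1{x_l}\log\frac{1+tx_l}{1-x_l}.$$

The functions $(1-x)/(1+tx)$ and
$$\frac1x\log\frac{1+tx}{1-x}=\int_{-1}^t\frac{dy}{1+xy}$$
are both convex on $(0,1)$. Apply Jensen's inequality to each. With $\bar x=\sum_l\rho_lx_l$, $j=\kappa/\bar x$ and $\bar\omega=\bar x/(1-\bar x)$, this gives
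$$\Phi(t)\ge(1+s\bar\omega)^{j-1}.$$
Here $j>\kappa$, and $j\le\kappa\sum_l\rho_l/x_l\le k$. By Craig's formula again, the probability is at most $\Pr(z^2>\bar\omega\chi^2_{j-1})$, with $z$ and $\chi^2_{j-1}$ independent. This equals $S_j(\kappa)$. ∎

**Lemma B.3.** *If $S_k(\kappa)=\gamma\in(0,0.05]$, then $S_j(\kappa)\le\gamma$ for all $j\in(\kappa,k]$.*

**Proof.** It suffices to show that $\partial_kS_k(\kappa)>0$ whenever $0<S_k(\kappa)\le0.05$, since $j\mapsto S_j(\kappa)$ then cannot fall to the level $\gamma$ from above.

Let $\rho=(k-1)/2$, $b=\kappa/k$ and $v=-\log(1-b)$. The variable $V=-\log(1-B_k)$ has density $f(t)=(1-e^{-t})^{-1/2}e^{-\rho t}/\mathrm B(\frac12,\rho)$. Differentiation gives
$$\partial_kS_k(\kappa)=f(v)\Big(\frac{e^v-1}k-\frac\xi2\Big),\qquad\xi=\frac{\mathbb E[(V-\mathbb EV)1\{V>v\}]}{f(v)}.$$

*Case $k\le3$.* Put $y=\rho v$. Since $f(t)e^{\rho t}$ is decreasing, $\xi\le(y+1)/\rho^2$. Also $\rho\mathrm B(\frac12,\rho)\le2$, because this is the mean of $X^{-1/2}$ for $X\sim\mathrm{Beta}(1,\rho)$ and $\rho\le1$. Thus $0.05\ge S_k(\kappa)\ge e^{-y}/2$, and so $y>2$. Then $\rho^2e^{y/\rho}$ decreases in $\rho\in(0,1]$, and
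$$\rho^2(e^v-1)\ge e^y-1>\tfrac32(y+1)\ge\tfrac k2\rho^2\xi .$$
The derivative is therefore positive.

*Case $k>3$.* The function
$$-\frac{(tf(t))'}{f(t)}=-1+\big(\rho-\tfrac14\big)t+\tfrac t4\coth\tfrac t2$$
has mean zero under $f$. Its difference from $(\rho-\frac14)(t-\mathbb EV)$ is increasing with mean zero, and so has a nonnegative integral against $f$ over $(v,\infty)$. This gives $\xi\le v/(\rho-\frac14)$. The derivative is therefore positive if
$$1-\frac v{e^v-1}=\sum_{l\ge1}\frac{b^l}{l(l+1)}>\frac3{2k}.$$
The first term shows that this holds when $\kappa\ge3$. The first three terms show that it holds when $b\ge3/4$.

One of these conditions must be met, because $S_4(3)=\frac13-\frac{\sqrt3}{2\pi}>0.05$. Indeed, for $k\ge4$ the derivative is positive at $\kappa=3$, so $S_k(3)>0.05$ and hence $\kappa>3$. For $k<4$, $\Pr(B_k>3/4)\ge S_4(3)$, and hence $b>3/4$. ∎

**Proof of Theorem 1.** Assume $\nu>0$.

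First let $r=0$, with $h$ any upper bound on the leverage. With $e=\operatorname{vec}E$, there is a unit vector $\phi$ in the span of the regressors such that $w^\top(\check\theta-\theta^0)=(w^\top H^{-1}w)^{1/2}\phi^\top e$. Also $\|Me\|_2^2=(\phi^\top e)^2+\mathrm{RSS}$. Put $k=1/(gh)$ and $\kappa=kc_\nu^2/(\nu+c_\nu^2)$, so that $1<\kappa<k$ and $S_k(\kappa)=\gamma$. The interval fails exactly when $k(\phi^\top Me)^2>\kappa\|Me\|_2^2$. Lemmas B.1 to B.3 bound the probability of this event by $\gamma$.

Now let $r>0$, and let the columns of $F$ span the subspace containing the rows of $\Gamma$. Take the regressors to be $U_1,\dots,U_p$ and $w$ to be a unit vector. Let $\delta=\check\theta-\theta^0$ and $\eta=rh<1$. The Gram matrix of the $U_lP_F$ is at most $\eta I$. The Gram matrix $H_0$ of the $U_lM_F$ is thus at least $(1-\eta)I$, and these matrices have leverage at most $h/(1-\eta)$.

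Regress $EM_F$ on the $U_lM_F$, obtaining $\delta_0$ and $\mathrm{RSS}_0$. By the case $r=0$, with probability at least $1-\gamma$,
$$(w^\top\delta_0)^2\le\frac{c_\nu^2}{\nu(1-\eta)}\mathrm{RSS}_0.\tag{B.1}$$

Let $d=\delta_0-\delta$, and let $\hat e$ be the residual of the full regression. Its normal equations are $(H_0d)_l=-\langle U_lP_F,\hat eP_F\rangle$, so that $\|H_0d\|_2^2\le\eta\|\hat eP_F\|_F^2$. Therefore
$$\mathrm{RSS}=\mathrm{RSS}_0+d^\top H_0d+\|\hat eP_F\|_F^2\ge\mathrm{RSS}_0+\frac{1-\eta}\eta\|d\|_2^2 .$$
On the event (B.1), the Cauchy–Schwarz inequality now gives
$$(w^\top\delta)^2\le\big(|w^\top\delta_0|+\|d\|_2\big)^2\le C\cdot\mathrm{RSS}.$$
The inequality is strict whenever (B.1) is. ∎

## Appendix C. Proof of Theorem 2

The following is a constrained form of the operator scaling of Gurvits (2004).

**Lemma C.1.** *Let $E$ be $a\times b$ with nonsingular covariance, and let $0<J<\min\{a,b\}$. There exist $s>0$ and symmetric matrices $A,B$, with eigenvalues in $(0,1]$ and with $I-A$ and $I-B$ of rank at most $J$, such that $E_*=AEB$ satisfies*
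$$\mathbb E\|E_*\|_F^2=Js^2,\qquad\mathbb E[E_*E_*^\top]\preceq s^2I,\qquad\mathbb E[E_*^\top E_*]\preceq s^2I .$$

**Proof.** Let $f(A,B)=\mathbb E\operatorname{tr}(AEBE^\top)$, and minimise
$$J\log f(A,B)-\log\det A-\log\det B$$
over $0\prec A\preceq I$ and $0\prec B\preceq I$. Since $f\ge c\operatorname{tr}A\operatorname{tr}B$ for some $c>0$, the objective is at least a constant minus $(1-J/a)\log\det A+(1-J/b)\log\det B$. A minimum therefore exists.

At the minimum put $s^2=f/J$. The gradient in $A$ is $\nabla=\mathbb E[EBE^\top]/s^2-A^{-1}$. Moving $A$ in negative semidefinite directions shows that $\nabla\preceq0$. Moving it towards $I$ then shows that $\nabla(I-A)=0$. Consequently
$$A^{1/2}\mathbb E[EBE^\top]A^{1/2}/s^2=I+A^{1/2}\nabla A^{1/2}$$
is at most $I$, and acts as the identity on the range of $I-A$. It is positive semidefinite with trace $J$, so $\operatorname{rank}(I-A)\le J$. The same argument applies to $B$. The square roots of the minimisers have the required properties. ∎

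**Proof of Theorem 2.** Put $x^2=2g\log(3/\gamma)$ and $J=\max\{12r,36x^2\}$, so that $\kappa=5J$ and $g\le J/72$. If $J$ is at least the smaller dimension of $E$, then (A.2) proves the claim. Otherwise, note that the matrices satisfying (3.1) form a closed set, and that adding independent white noise does not raise the index. By the portmanteau theorem, the covariance may be assumed nonsingular. Apply Lemma C.1, and rescale so that $s=1$.

By (A.1), the covariance of $E_*$ is at most $gI$, and $\mathbb E\|\mathcal PE_*\|_F^2\le ghJ$.

Write $E_*=\sum_lz_lH_l$, with independent standard normal $z_l$. Let $D_1=\sum_lH_lH_l^\top$ and $D_2=\sum_lH_l^\top H_l$. By Wick's formula,
$$\mathbb E\sum_i\sigma_i(E_*)^4=\operatorname{tr}D_1^2+\operatorname{tr}D_2^2+\sum_{l,l'}\operatorname{tr}\big((H_lH_{l'}^\top)^2\big)\le\operatorname{tr}D_1^2+2\operatorname{tr}D_2^2\le3J .$$
Let $\varrho$ be the Frobenius distance from $E_*$ to the matrices of rank at most $r$. By the Cauchy–Schwarz inequality, $\mathbb E\varrho^2\ge J-\sqrt{3rJ}\ge J/2$.

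An $L$-Lipschitz function of a standard normal vector has variance at most $L^2$. It exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). The constant is $\sqrt g$ for $\varrho$ and for $\|E_*\|_F$, and at most $\sqrt{ghJ}$ for $\|\mathcal PE_*\|_F$. Hence, with probability at least $1-\gamma$,
$$\varrho\ge\sqrt{J/2-g}-x\ge\tfrac12\sqrt J,\qquad\|E_*\|_F\le\tfrac76\sqrt J,\qquad\|\mathcal PE_*\|_F\le\sqrt{hJ}(\sqrt g+x)\le0.3J\sqrt h .$$

Work on this event. Take any $\Delta$ of rank at most $r$, and put $N=E-\Delta$ and $N_*=ANB=E_*-A\Delta B$. Then $\|N_*\|_F\ge\sqrt J/2$, and so $\|A\Delta B\|_F\le\frac{10}3\|N_*\|_F$. By (A.2),
$$\|\mathcal PN_*\|_F\le\big(0.6\sqrt{hJ}+\tfrac{10}3\sqrt{hr}\big)\|N_*\|_F\le1.6\sqrt{hJ}\,\|N_*\|_F .$$
The matrix $N-N_*=(I-A)N+AN(I-B)$ has rank at most $2J$, so
$$\|\mathcal P(N-N_*)\|_F\le\sqrt{2hJ}\,\|N-N_*\|_F .$$
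In the eigenbases of $A$ and $B$, each entry of $N_*$ is the corresponding entry of $N$ multiplied by a number in $(0,1]$. Hence $\|N_*\|_F^2+\|N-N_*\|_F^2\le\|N\|_F^2$. Combining these bounds gives $\|\mathcal PN\|_F^2\le(1.6^2+2)hJ\|N\|_F^2\le\kappa h\|N\|_F^2$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 2

**Step 1: Preliminary rate.** This step follows Moon and Weidner (2015) and Higgins (2021). Let $Z^0$ be $\tilde Z$ with $\tilde Z_1$ replaced by $\sum_k\beta_k^0\tilde X_kG$. Then $\tilde Z_1=Z_1^0+(\tilde\Gamma+\tilde\varepsilon)G$, and
$$\tilde Y-\theta\cdot\tilde Z=(\theta^0-\theta)\cdot Z^0+(\tilde\Gamma+\tilde\varepsilon)\big(I+(\alpha^0-\alpha)G\big).$$
By FT(i), the distance from this matrix to those of rank $R$ is at least $c\sqrt n\|\theta-\theta^0\|_2-O_p(1)$, uniformly in $\theta$, for some $c>0$. At $\theta^0$ the distance is at most $\|\tilde\varepsilon\|_F$. Hence $\hat\theta-\theta^0=O_p(n^{-1/2})$, and
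$$\dot Y=\tilde\Gamma+O_p(1)=\Gamma_n+O_p(1).$$

Enlarge $F$, if necessary, to have rank $R$. It suffices to prove coverage along subsequences on which:

- $P_F$ converges;
- exactly $j$ singular values of $\Gamma_n$ diverge, while the others stay bounded;
- the projectors onto its leading $j$ left and right singular vectors converge, to $P_U$ and $P_V$.

By Weyl's inequality, $\hat R\le j$ with probability approaching one.

**Step 2: The regression.** One has $\|M_{\hat U}\tilde\Gamma\|_2\le\sigma_{\hat R+1}(\dot Y)+O_p(1)=O_p(\lambda_n)$. The regressors therefore equal $\sqrt n\,(M_{\hat U}\bar Z_lM_{\hat V}+o_p(1))$, and $H^{-1}=O_p(1/n)$ by FT(i). The regression error is $N=M_{\hat U}(\tilde\Gamma+\tilde\varepsilon)M_{\hat V}$, and
$$\mathrm{RSS}^{1/2}\le\|N\|_F=O_p\big(1+\sigma_{\hat R+1}(\dot Y)\big).$$
If $\nu$ is bounded away from zero then $C$ is bounded, since $1-rh\ge h\ge1/q$. The claims about length follow.

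In bases that begin with $\hat U$ and $\hat V$, the matrix $\dot Y$ is block diagonal. Thus $\tilde\Gamma$ has off-diagonal blocks that are $O_p(1)$, and a leading block whose inverse is $o_p(1)$. The Schur complement of that block has rank at most $R-\hat R$. Hence
$$M_{\hat U}\tilde\Gamma M_{\hat V}=\Gamma^\circ+o_p(1),\qquad\operatorname{rank}\Gamma^\circ\le r.\tag{D.1}$$

**Step 3: The event $\hat R<j$.** Here $\|\Gamma^\circ\|_F\ge\sigma_j(\Gamma_n)-O_p(1)$, which diverges. By (A.2) and (D.1),
$$\|\mathcal PN\|_F^2/\|N\|_F^2\le rh+o_p(1).$$
If $\nu>0$, the interval covers whenever this ratio is at most
$$\frac C{1+C}=rh+(1-rh)\frac{c_\nu^2}{\nu+c_\nu^2}.$$
The last term is bounded away from zero, because $1-rh>h\ge1/q$ and $\nu\le q$. Failure on this event thus has probability tending to zero.

**Step 4: The event $\hat R=j$.** It is enough to bound the unconditional failure probability of the interval that always removes $j$ factors. For that interval, Wedin's theorem gives $P_{\hat U}\xrightarrow{p}P_U$ and $P_{\hat V}\xrightarrow{p}P_V$. Also $M_{\hat U}\tilde\Gamma$ and $N$ are $O_p(1)$, and the scaled regressors converge to $M_U\bar Z_lM_V$.

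Since $\tilde\Gamma M_F=0$ and $P_{\hat V}M_F=o_p(1)$,
$$M_{\hat U}\tilde\Gamma M_{\hat V}M_F=-M_{\hat U}\tilde\Gamma P_{\hat V}M_F=o_p(1).$$
Let $P_F$ now denote its limit. Every subsequential limit in distribution of $N$ has the form $M_UEM_F+\Gamma'$, where the rows of $\Gamma'$ lie in the range of $P_F-P_V$. This is a nonrandom subspace of dimension $R-j=r$, and $g(M_UEM_F)\le g$. The limit therefore satisfies the conditions of Theorem 1.

If the limiting $\nu$ is negative, the interval is the whole line with probability approaching one. Otherwise the restricted regression in the proof of Theorem 1 has leverage at most one, so that $p\le q-j$. Its error is nondegenerate on a space of dimension $(q-j)(T-R)$, which exceeds $p$ because $T-R\ge2$. Hence $\mathrm{RSS}_0>0$ almost surely.

If the limiting $\nu$ is zero, the critical value diverges and coverage tends to one. If it is positive, equality in (B.1) has probability zero. The strict coverage inequality then holds in the limit with probability at least $1-\gamma$, and the portmanteau theorem completes the proof. ∎

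**Proof of Corollary 2.** The interval does not depend on the choice of the basis $\hat B$, so take $\hat B\xrightarrow{p}B$. The term $P_{\hat U}\tilde\Gamma\hat B$ is absorbed by the regressors $\hat U$. The argument for (D.1), with $r=0$, gives $M_{\hat U}\tilde\Gamma\hat B=o_p(1)$. Thus
$$\sqrt n(\hat\Pi-\beta_k^0I)\xrightarrow{d}LEB,$$
where $L$ is the $k$-th block of rows of the Moore–Penrose inverse of $(\bar X_1B,\dots,\bar X_KB,U)$. The limit has nonsingular covariance and index at most $g$. Apply Theorem 1 with $Z=I_m$ and $r=0$. ∎

## Appendix E. Proof of Theorem 4

Let $g<m$ and $\rho=(m^2-1)/\nu\ge1$. The first step constructs an $m\times m$ matrix of index at most $g$, whose variance is $\rho$ times larger in the direction $I_m/\sqrt m$ than in every orthogonal direction. It is the isotropic state of Terhal and Horodecki (2000).

Let $P$ be a uniformly distributed complex orthogonal projector of rank $g$, let $\zeta$ be independent and uniform on the unit circle, and put $N=\operatorname{Re}(\zeta P)$. For real $A$ and $B$,
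$$\mathbb E(\operatorname{tr}A^\top NB)^2=\tfrac12\mathbb E|\operatorname{tr}A^\top PB|^2\le\tfrac g2\mathbb E\|A^\top PB\|_F^2=g\,\mathbb E\|A^\top NB\|_F^2 ,$$
so $g(N)\le g$. Unitary conjugation acts irreducibly on the traceless complex matrices, and $\|P-\frac gmI\|_F^2=g(m-g)/m$. By Schur's lemma, $\sqrt2N$ has variance $g(m-g)/(m(m^2-1))$ in each traceless direction. It has variance $g^2/m$ in the direction $I_m/\sqrt m$, and the two components are uncorrelated. The ratio of these variances is $\rho$.

Let $B$ be an orthonormal basis for the complement of $F$. Add to independent $\mathcal N(0,\sigma^2)$ errors the independent term $\sigma\sqrt{\rho-1}\,zXM_F/\sqrt{nm}$, with $z$ standard normal. In orthonormal bases extending $XB/\sqrt n$ and $B$, the perturbed errors have one block with the covariance just constructed, up to scale. All other entries are independent. Their index is therefore at most $g$. If $g\ge m$, the added term has rank at most $g$, and any $\rho\ge1$ is admissible.

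Consider the submodel with mean $\beta XM_F$, which corresponds to a choice of $\Lambda$ for each $\beta$. The statistic $x=\langle XM_F,Y\rangle/(nm)$ is normal with mean $\beta$. Its variance is $s_0^2=\sigma^2/(nm)$ under independent errors and $s^2=\rho s_0^2$ under the perturbed errors. The rest of the data is independent of $x$, and has the same distribution for every $\beta$ and both error laws. Let $L(x)=\mathbb E[\,|\mathcal J|\mid x]$, and let $\bar L_M$ be its average over $|x|\le M-\sqrt M$.

An interval of length $l$ has $\mathcal N(x,s^2)$ measure at most $\psi(l)=\Pr(|z|\le l/(2s))$, and $\psi$ is concave. Average the coverage under the perturbed errors over $\beta\in[-M,M]$. Jensen's inequality gives $1-\gamma\le\psi(\bar L_M)+o(1)$ as $M\to\infty$, so that $\liminf_M\bar L_M\ge2c_\infty s$.

Averaging the expected length under independent errors over the same range gives $\sup_\beta\mathbb E|\mathcal J|\ge(1-o(1))\bar L_M$. This proves (5.1). Letting $\rho\to\infty$ proves the claim for $g\ge m$.

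Finally, the interval in Remark 2 has $\hat\Pi=B^\top X^\top YB/n$. Under independent errors, $\|\hat\Pi-\check\beta I\|_F^2$ is distributed as $\sigma^2\chi^2_{m^2-1}/n$. Jensen's inequality gives the upper bound. ∎
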